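# The minimax cost of small gradients under tunable oracles, and the number of accuracy levels it requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Dessel and Glineur choose the accuracy of each oracle call so as to optimize the error bound of a given method under a budget. We ask how much remains to be gained when the method may change too. The task is to reach gradient norm $\varepsilon$ on an unconstrained convex $L$-smooth function with initial gap at most $\Delta$, in unrestricted dimension, using a $(\delta,L)$-oracle whose calls cost $h(\delta)$. For every nonincreasing $h$, we determine the minimax total cost up to absolute constant factors in the cost and in $\varepsilon$. The lower bound covers adaptive algorithms with a dimension-free number of calls, either deterministic or randomized with bounded requests. For $h(\delta)=\delta^{-r}$, the closed-form schedule of Van Dessel and Glineur, applied to a suitable accelerated method, is optimal up to a factor depending on $r$. It beats every single-accuracy algorithm by a factor polynomial in $Q=\sqrt{L\Delta}/\varepsilon$. We also find the optimal exponent of $Q$ when only $K$ distinct accuracies may be used. Coming within a large constant factor of the optimum takes $\log^*Q+O(1)$ accuracies if $0<r<1$, and $\Theta(\log\log Q)$ if $r\ge1$.

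## 1. Introduction

In many first-order methods, the oracle is itself an iterative solver. The user then decides how accurate each answer should be, and pays accordingly.

**Example 1.1** (*dual of a constrained problem*). Let $G$ be $\mu$-strongly concave. The dual objective of $\max\{G(u): Au=b\}$ is
$$f(x)=\max_u\;G(u)+\langle Au-b,x\rangle .$$
A point $u_x$ that solves the inner problem within $\delta/2$ gives the affine function $\ell(y)=G(u_x)+\langle Au_x-b,y\rangle$. With $L=2\|A\|^2/\mu$, it satisfies [3]
$$0\le f(y)-\ell(y)\le \tfrac L2\|y-x\|^2+\delta\qquad\text{for all }y. \tag{1}$$
The norm $\|\nabla f(x)\|$ is the constraint violation of the exact inner solution at $x$. It is therefore a natural measure of progress [12].

Van Dessel and Glineur [16] formalized the choice of accuracies. They take a method whose error bound increases with $\sum_k a_k\delta_k$ and minimize this sum under a budget. When a call costs $\delta^{-r}$ and no bound on the accuracies is active, their solution is
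$$\delta_k\propto a_k^{-1/(r+1)}. \tag{2}$$
This is optimal for one bound of one method. It leaves open whether another method, an adaptive rule or randomization could be much cheaper. It also leaves open how much tuning is needed. For the Fast Gradient Method without strong convexity one has $a_k\asymp k^2$, and (2) saves only a constant factor over a single accuracy.

The framework of [16] admits stationarity measures as well as function gaps. For the gradient norm of a smooth convex function, we answer the following question.

> *What is the least total price that any algorithm must pay, and how many different accuracies does it take to get there?*

### 1.1 Related work

The oracle (1) is due to Devolder, Glineur and Nesterov [3]. For a constant $\delta$ and the function gap, they showed that fast methods must accumulate errors. Besides [16], schedules that optimize the bound of a given method appear in [9, 10, 15]. Suvorikova et al. [15] compare tuned and uniform schedules on such bounds. They also note that changing the accuracy can carry an overhead, which motivates schedules with few levels.

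The closest lower bound we know of is due to Paing and Jacot [13]. They study the function gap when a gradient with error $\xi$ costs $\xi^{-\gamma}$. Their randomized multilevel methods have three regimes, with a squared logarithm at $\gamma=2$. Their lower bound is the price of one accurate call, and it matches their upper bound when $\gamma>2$. An answer (1) has gradient error at most $\sqrt{2L\delta}$, so their threshold corresponds to our $r=1$. Our lower bound accounts for calls at all accuracies, which makes it tight for every price function.

With exact gradients, $\Theta(Q)$ calls are necessary [2] and sufficient. The upper bound is attained by OGM-G of Kim and Fessler [7], and potential-function analyses are given in [4, 8]. Our method belongs to this family and aggregates minorants in the manner of Wolfe [17]. Geometric stages for small gradients appear in the recursive regularization of [1, 5].

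Each block of our hard function is a smoothed Nemirovski–Yudin chain [6, 11], and we use random rotations as in [18]. The additional ingredient is the coupling between the blocks. The recursion behind Theorem 3.3 resembles the one for batched bandits [14].

### 1.2 Contributions

The results below hold under Assumptions A and B of Section 3.1, with no restriction on the dimension.

- For every nonincreasing price, an explicit allocation problem gives the minimax cost, up to absolute constants in the cost and the tolerance (Theorem 3.1).
- For the price $\delta^{-r}$, rule (2) applied to the method of Section 2.2 is optimal among all algorithms, up to a factor depending on $r$ (Corollary 3.2). Its gain over the best single-accuracy algorithm has order $Q^r$ if $r<1$, $Q/\log^2Q$ if $r=1$, and $Q$ if $r>1$.
- For the same prices, we find the optimal exponent of $Q$ with $K$ accuracy levels (Theorem 3.3) and the number of levels needed to lose only a large constant factor (Theorem 3.4). The lower bounds allow the levels to be chosen adaptively.

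### 1.3 Outline

Section 2 describes the model and the method. Section 3 states the main results, and Section 4 constructs the hard instance. The proofs are in Appendix A.

### 1.4 Preliminaries

**Vectors.** Norms are Euclidean, and inequalities between vectors are entrywise.

**Parameters.** We write
$$\eta=\varepsilon^2/L,\qquad Q=\sqrt{\Delta/\eta}.$$
Replacing $f(x)$ by $f(cx)$ rescales $L$ and leaves $\delta$, $\Delta$ and $\eta$ unchanged. We may therefore normalize $L$ in the proofs.

**Smoothness.** If $E\ge0$ has a $1$-Lipschitz gradient, the descent lemma gives
$$\|\nabla E(x)\|^2\le 2E(x),\qquad E(y)\le\tfrac12\big(\sqrt{2E(x)}+\|y-x\|\big)^2 . \tag{3}$$

**Iterated logarithm.** The number $\log^*Q$ counts the applications of $\log_2$ needed to bring $Q$ to at most $1$. We use the standard fact that an increasing integer sequence with $\log \ell_{p+1}=\Theta(\ell_p)$ has $\log^*J+O(1)$ terms below $J$.

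## 2. Tunable Oracles and the Gradient Norm

### 2.1 Cost of inexact oracles

**Definition 2.1** (*instance*). An instance consists of a dimension $m$, a function $f$ and an oracle.

- The function $f:\mathbb R^m\to\mathbb R$ is convex, has an $L$-Lipschitz gradient, and satisfies $f(0)-\inf f\le\Delta$.
- On a request $(x,\delta)$ with $\delta>0$, the oracle returns an affine function $\ell$ satisfying (1). Like a warm-started solver, it may depend on earlier requests.

A request costs $h(\delta)$. Thus we use the cost model of [16] with all distortions $b_k$ equal to one. The goal is to output a point $\hat x$ with $\|\nabla f(\hat x)\|^2\le L\eta$.

### 2.2 Impact of inexact oracles

Choose weights $0<q_0<\dots<q_N=1$ and put
$$p_k=1-\frac{q_k}{q_{k+1}},\quad \gamma_k=\frac{q_{k+1}}{q_k}-1,\quad a_k=\max\{q_{k+1}-q_k,\ \gamma_k^2\},\quad \alpha_k=\frac{a_k}{q_{k+1}} .$$
Start from $y_0=v_0=0$. For $k=0,\dots,N-1$, let $g_k$ be the slope of the answer to $(x_k,\delta_k)$, where
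$$
\begin{aligned}
x_k&=y_k-\frac{\gamma_k}{La_k}\,v_k,\\
y_{k+1}&=(1-\alpha_k)\,y_k+\alpha_k\Big(x_k-\frac{1-p_k}{L}(g_k-v_k)\Big),\\
v_{k+1}&=v_k+p_k(g_k-v_k).
\end{aligned}\tag{4}
$$

**Theorem 2.2.** *If $\gamma_k^2\le q_{k+1}$ for all $k$, then on every instance*
$$\frac{\|\nabla f(y_N)\|^2}{L}\le 4\Big(q_0\Delta+\sum_{k=0}^{N-1}a_k\delta_k\Big).$$

*Proof.* See Appendix A.1.

**Example 2.3** (*quadratic weights*). Take $q_k=9/(N-k+3)^2$. With $i=N-k+2$, we have $\gamma_k=(2i+1)/i^2\le3/i=\sqrt{q_{k+1}}$. Hence $a_k\le q_{k+1}$ and
$$\frac{\|\nabla f(y_N)\|^2}{L}\le36\Big(\frac{\Delta}{N^2}+\sum_{k=0}^{N-1}\frac{\delta_k}{(N-k)^2}\Big). \tag{5}$$
The impact coefficients are summable and concentrated on the last iterations. This is why tuning pays so much for the gradient norm.

## 3. Minimax Inexactness Schedules

### 3.1 Framework

**Assumption A** (*prices*). The function $h:(0,\infty)\to[0,\infty]$ is nonincreasing.

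No convexity or continuity is required. Unavailable accuracies can be given an infinite price, so the bounded ranges of [16] and finite menus of solvers are both covered.

**Assumption B** (*algorithms*). An algorithm knows $L,\Delta,\eta,h,m$ and chooses each request from the earlier answers. There is a finite $T$, independent of $m$, such that it makes at most $T$ calls whatever the answers. If it is randomized, then its query points and output also have norm at most $T$, and it only requests $\delta\ge1/T$.

The number $T$ is arbitrary and does not enter our bounds.

An algorithm *succeeds with budget $B$* if, on every instance, with probability at least $1/2$ it reaches the goal and pays at most $B$. The *minimax cost* $\mathcal W_h(\eta)$ is the infimum of such budgets.

### 3.2 A master problem over all algorithms

Let $J(\eta)=\lfloor\log_{16}(\Delta/\eta)\rfloor$ and define
$$\mathcal V_h(\eta)=\inf\Big\{\sum_{j=1}^{J(\eta)}t_j\,h(d_j)\ :\ 4^j\le t_j\le16^j,\quad d_j>0,\quad \sum_{j=1}^{J(\eta)}\frac{d_j}{t_j}\le\eta\Big\}. \tag{6}$$
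The variables are real, and empty sums are zero.

#### 3.2.1 General prices

**Theorem 3.1.** *Under Assumptions A and B, for $0<\eta\le\Delta$,*
$$2^{-7}\,\mathcal V_h(2^{21}\eta)\ \le\ \mathcal W_h(\eta)\ \le\ 5\,\mathcal V_h(\eta/144).$$
*Every feasible point of (6) at tolerance $\eta/144$ yields a deterministic method of the form (4) that uses only the accuracies $d_j$ and succeeds with budget $5\sum_jt_jh(d_j)$.*

*Proof.* See Appendix A.5.

**Interpretation.** The problem splits into about $\log_4Q$ *scales*. Scale $j$ needs about $4^j$ calls even when they are exact. Spending $t_j$ calls of accuracy $d_j$ on it leaves an error $d_j/t_j$, and repetition stops helping at $t_j=16^j$. Both the errors and the costs of the scales add up.

#### 3.2.2 Closed forms

**Corollary 3.2.** *Let Assumption B hold and $Q\ge2^{13}$. For $h(\delta)=\delta^{-r}$, up to factors depending only on $r$,*
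$$\mathcal W_h(\eta)\asymp\eta^{-r}\times\begin{cases}Q^{1-r},&0<r<1,\\ \log^2Q,&r=1,\\ 1,&r>1.\end{cases}$$
*This order is attained by Example 2.3 with $N=\lceil 9Q\rceil$ and $\delta_k\propto(N-k)^{2/(r+1)}$, which is rule (2) applied to (5).*

*For $h(\delta)=\max\{1,\log(1/\delta)\}$, one has $\mathcal W_h(\eta)\asymp Q\,h(Q\eta)$.*

*Proof.* See Appendix A.6.

### 3.3 Schedules with few levels

The schedule of Corollary 3.2 changes the accuracy at every call. Let $\mathcal W_h^K(\eta)$ be the minimax cost over algorithms that use at most $K$ distinct values of $\delta$ in each run. These values may depend on the run. Put
$$S_K=\sum_{i=0}^{K-1}(2r)^i,\qquad \kappa=\max\{1-r,\ 1/S_K\}.$$

**Theorem 3.3.** *Let Assumption B hold, $h(\delta)=\delta^{-r}$ with $r>0$, and $Q\ge2^{13}$. There are positive constants $c_r$ and $C_{r,K}$ such that, for every $K\ge1$,*
$$c_r\,\eta^{-r}Q^{\kappa}\ \le\ \mathcal W_h^K(\eta)\ \le\ C_{r,K}\,\eta^{-r}Q^{\kappa}(\log Q)^{1+r}.$$
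*The logarithmic factor can be dropped if $1/S_K>1-r$, in particular if $K=1$ or $r\ge1$.*

*Proof.* See Appendix A.7.

The case $K=1$ gives the gains announced in Section 1.2. The table shows $\kappa$ for the three price exponents that occur in the examples of [16].

| | $K=1$ | $K=2$ | $K=3$ | $K=4$ | order of $\eta^r\mathcal W_h$ |
|---|---|---|---|---|---|
| $r=1/2$ | $1$ | $1/2$ | $1/2$ | $1/2$ | $Q^{1/2}$ |
| $r=2/3$ | $1$ | $3/7$ | $1/3$ | $1/3$ | $Q^{1/3}$ |
| $r=1$ | $1$ | $1/3$ | $1/7$ | $1/15$ | $\log^2Q$ |

For $r<1$, a fixed number of levels gives the optimal exponent. The next theorem shows that it still loses an unbounded factor.

**Theorem 3.4.** *Let Assumption B hold and $h(\delta)=\delta^{-r}$ with $r>0$. Let $K_A$ be the least $K$ such that $\mathcal W_h^K(\eta)\le A\,\mathcal W_h(\eta)$. There is $A_r$ such that, for every fixed $A\ge A_r$ and as $Q\to\infty$,*
$$K_A=\begin{cases}\log^*Q+O(1),&0<r<1,\\ \Theta(\log\log Q),&r\ge1.\end{cases}$$
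*The implied constants depend only on $r$ and $A$.*

*Proof.* See Appendix A.8.

## 4. The Hard Instance

All our lower bounds come from one family of functions, with one block of coordinates per scale. The blocks are coupled so that an inexact call must share its progress among them, while every unfinished block contributes to the gradient.

Fix $J\ge1$ and positive numbers $u_1,\dots,u_J$ with
$$\tfrac12\le u_{j+1}/u_j\le2,\qquad 16^Ju_J\le\Delta. \tag{7}$$
Set
$$n=4J\cdot16^J,\quad e_j=\frac{u_j}{24},\quad \Gamma_j=16^je_j,\quad M_j=\sqrt{ne_j},\quad\theta_t=1-2^{-t}.$$
Note that $\Gamma_{j+1}\ge8\Gamma_j$. We work in $\mathbb R^{D}$ with $D=Jn$. Its basis vectors are $\mathbf 1_{j,i}$ for $1\le j\le J$ and $1\le i\le n$.

**Paths.** A path descends from scale $J$ to scale $0$. At a scale $j\ge1$ it makes one of two moves.

- It takes the *bypass* to scale $j-1$ and pays a toll $2\Gamma_j$.
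- It goes through a *gate* $(j,i)$ to any scale $l<j$, pays a toll $\Gamma_j\,i/n$, and collects the vector $\theta_{j-l}M_j\mathbf 1_{j,i}$.

Let $c_P$ be the total toll of a path $P$ and $g_P$ the sum of its vectors. Define
$$\phi(z)=\max_P\big\{\langle g_P,z\rangle-c_P\big\},\qquad F(x)=\min_{z\le0}\Big\{\phi(z)+\tfrac12\|z-x\|^2\Big\}.$$
The function $F$ is a Moreau envelope, so it is convex with a $1$-Lipschitz gradient.

Let $\phi_j$ be the same maximum over paths starting at scale $j$, with $\phi_0=0$. The path made of bypasses pays at most $\frac{16}7\Gamma_j$, so
$$-3\Gamma_j\le\phi_j(z)\le0\qquad\text{for }z\le0. \tag{8}$$
In particular, $F(0)-\inf F\le3\Gamma_J\le\Delta$.

**Lemma 4.1** (*unfinished scales add up*). *Let $\mathcal O\subseteq\{1,\dots,J\}$. If $x_{j,i}=0$ for all $j\in\mathcal O$ and $i>n/2$, then*
$$\sum_{j\in\mathcal O}e_j\le420\,\|\nabla F(x)\|^2.$$

**Lemma 4.2** (*one call reveals little*). *Let $\delta>0$ and $k_1,\dots,k_J\in\{0,\dots,n\}$. Suppose that $x_{j,i}=0$ whenever $i>k_j$. Then there are*

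- *an affine function $\ell\le F$ with $F(x)-\ell(x)\le\delta/8$, and*
- *weights $\lambda_j\ge0$ with $\sum_j\lambda_j\le2$,*

*with the following property. For each $j$ with $k_j\le n/2$, the slope of $\ell$ vanishes at all $(j,i)$ with $i>k_j+s_j$, where $s_j$ is an integer satisfying*
$$0\le\frac{s_j}{n}\le\begin{cases}2\cdot4^{-j},&\delta\le4^ju_j,\\[2pt] \lambda_ju_j/(3\delta),&4^ju_j<\delta\le16^ju_j,\\[2pt] 0,&\delta>16^ju_j.\end{cases}$$

Together, the two lemmas describe what a successful algorithm has to buy.

**Proposition 4.3.** *Let (7) hold, and let an algorithm satisfying Assumption B succeed with budget $B$. Then there are*

- *a run of the algorithm whose accuracies $\delta_k$ satisfy $\sum_kh(\delta_k)\le B$,*
- *a set $\mathcal O$ of scales with $\sum_{j\in\mathcal O}u_j\le2^{15}\eta$, and*
- *weights $\lambda_{kj}\ge0$ with $\sum_j\lambda_{kj}\le2$ for every $k$,*

*such that every scale $j\notin\mathcal O$ satisfies at least one of*
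$$\text{(a)}\quad\#\{k:\delta_k\le4^ju_j\}\ge\frac{4^j}8,\qquad\qquad\text{(b)}\quad\sum_{k:\ 4^ju_j<\delta_k\le16^ju_j}\lambda_{kj}\,\frac{u_j}{\delta_k}\ge\frac34 .$$

*Proofs.* See Appendices A.2 to A.4.

## 5. Conclusion

For the gradient norm of a smooth convex function in unrestricted dimension, the approach of [16] loses only constant factors once it is applied to the right method. Under Assumptions A and B, adaptivity and randomization cannot improve the order of the cost. For power prices, tuning itself saves a polynomial factor, and obtaining all of it takes a slowly growing but unbounded number of accuracy levels.

We have not optimized the constants, which are large in the lower bounds. Iteration-dependent distortions $b_k$, constraints and fixed dimension are outside our results.

## Appendix A. Proofs

### A.1 Proof of Theorem 2.2

Normalize $L=1$, and let $\ell_k$ be the answer to the $k$-th request. Define affine minorants of $f$ by
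$$\bar\ell_0\equiv\inf f,\qquad \bar\ell_{k+1}=(1-p_k)\bar\ell_k+p_k\ell_k .$$
The slope of $\bar\ell_k$ is $v_k$. Put $G_k=f(y_k)-\bar\ell_k(y_k)$. We claim that
$$q_{k+1}G_{k+1}+\tfrac12\|v_{k+1}\|^2\le q_kG_k+\tfrac12\|v_k\|^2+a_k\delta_k. \tag{9}$$

Drop the index $k$. The definition of $a$ and the hypothesis give $p\le\alpha\le1$. Let $E=f-\bar\ell$ and $\psi=\ell-\bar\ell$. The function $\psi$ is affine with slope $z=g-v$, and (1) reads
$$\psi\le E\le\psi+\tfrac12\|\cdot-x\|^2+\delta .$$
Let $x^+=x-(1-p)z$. The function $f-\bar\ell_{k+1}=E-p\psi$ is convex, so
$$G_{k+1}\le(1-\alpha)\big[G-p\psi(y)\big]+\alpha\big[(1-p)\psi(x^+)+\tfrac12(1-p)^2\|z\|^2+\delta\big].$$
Substitute $\psi(x^+)=\psi(y)-\frac\gamma a\langle z,v\rangle-(1-p)\|z\|^2$. The coefficient of $\psi(y)$ becomes $\alpha-p\ge0$, and $\psi(y)\le G$. Multiplying by $q_{k+1}$ gives
$$q_{k+1}G_{k+1}\le qG-(1-p)\gamma\langle z,v\rangle-\tfrac12a(1-p)^2\|z\|^2+a\delta .$$
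Here $(1-p)\gamma=p$, and hence $a(1-p)^2\ge p^2$. Since $v_{k+1}=v+pz$, inequality (9) follows.

By (3), $\|\nabla f(y_N)-v_N\|^2\le2G_N$. Therefore $\|\nabla f(y_N)\|^2\le4\big(G_N+\frac12\|v_N\|^2\big)$. Summing (9) completes the proof. ∎

### A.2 Proof of Lemma 4.1

Let $z$ be the minimizer defining $F(x)$, and let $g=\nabla F(x)=x-z$. Call a path *optimal* if it attains $\phi(z)$. The optimality conditions provide a random optimal path $P$ and a vector $\nu$ with
$$g=\mathbb E\,g_P+\nu,\qquad\nu\ge0,\qquad\nu_{j,i}\,z_{j,i}=0\ \text{ for all }j,i. \tag{10}$$
Let $H_j$ be the norm of block $j$ of $g$, with $H_j=0$ for $j>J$. We show that
$$\sqrt{e_j}\le6\sum_{t\ge0}2^{-t/2}H_{j+t}\qquad\text{for every }j\in\mathcal O. \tag{11}$$
Young's convolution inequality then gives $\sum_{j\in\mathcal O}e_j\le36(1-2^{-1/2})^{-2}\|g\|^2\le420\|g\|^2$.

*Case 1: some optimal path takes the bypass at scale $j$.* Replacing this move by gate $(j,i)$ to scale $j-1$ cannot increase the value. Thus $\frac12M_jz_{j,i}-\Gamma_j\le-2\Gamma_j$ for all $i$. For $i>n/2$ this gives $g_{j,i}=-z_{j,i}\ge2\Gamma_j/M_j$. Hence $H_j^2\ge2\Gamma_j^2/e_j\ge e_j$, and (11) holds.

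*Case 2: no optimal path takes this bypass.* Then every optimal path has exactly one move through a gate $(j+t,i)$ with $t\ge0$ to a scale $l<j$. For each $t$, let $I_t$ be the set of indices $i$ that occur in this way, and let $\pi_t$ be the probability that $P$ makes this move from scale $j+t$. Thus $\sum_t\pi_t=1$. We claim that
$$|I_t|\le9\cdot4^{-t}n .$$

This is clear for $t=0$. Let $t\ge1$, $i\in I_t$ and $y=-M_{j+t}z_{j+t,i}\ge0$. The tails of an optimal path are optimal, so for some $l<j$,
$$\phi_{j+t}(z)=-\theta_{j+t-l}\,y-\Gamma_{j+t}\,i/n+\phi_l(z). \tag{12}$$
Going through the same gate to scale $j$ is no better. Together with (8), this gives
$$2^{-t-1}y\le(\theta_{j+t-l}-\theta_t)\,y\le\phi_l(z)-\phi_j(z)\le3\Gamma_j .$$
Substituting into (12),
$$0\le-\phi_{j+t}(z)-\Gamma_{j+t}\,i/n\le y+3\Gamma_j\le8\cdot2^t\,\Gamma_j .$$
Since $\Gamma_{j+t}\ge8^t\Gamma_j$, the set $I_t$ lies in an interval of length $8\cdot4^{-t}n$. The claim follows because $n\ge4^t$.

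By (10) and the Cauchy–Schwarz inequality,
$$\tfrac12M_{j+t}\,\pi_t\le\sum_{i\in I_t}g_{j+t,i}\le3\cdot2^{-t}\sqrt n\,H_{j+t}.$$
As $e_{j+t}\ge2^{-t}e_j$, we obtain $\pi_t\sqrt{e_j}\le6\cdot2^{-t/2}H_{j+t}$. Summing over $t$ gives (11). ∎

### A.3 Proof of Lemma 4.2

Take $z,g,P,\nu$ as in (10), and put $\beta=\delta/8$.

*Step 1: a family of minorants.* For any random path $P'$ and any $v\ge\mathbb E\,g_{P'}$, the function
$$\ell(y)=\langle v,y\rangle-\mathbb E\,c_{P'}-\tfrac12\|v\|^2 \tag{13}$$
satisfies $\ell\le F$. Indeed, $\phi(z')\ge\langle v,z'\rangle-\mathbb E\,c_{P'}$ for $z'\le0$, and $\langle v,z'\rangle+\frac12\|z'-y\|^2\ge\langle v,y\rangle-\frac12\|v\|^2$. By (10), the choice $(P',v)=(P,g)$ gives equality at $y=x$.

*Step 2: the support of the exact gradient.* Fix $j$. For $i>k_j$ we have $g_{j,i}=-z_{j,i}$, so (10) forces $\nu_{j,i}=0$. A path uses at most one gate per scale, and therefore $\sum_{i>k_j}g_{j,i}\le M_j$.

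Suppose that $g_{j,i^*}>0$ for some $i^*=k_j+s$ with $s\ge1$. Then an optimal path uses gate $(j,i^*)$. Replacing it by a gate $(j,i)$ with $k_j<i<i^*$ and the same destination cannot increase the value, so
$$g_{j,i}\ge\frac{\Gamma_j(i^*-i)}{nM_j}.$$
Summing over $i$ gives $s(s-1)\le2nM_j^2/\Gamma_j=2n^216^{-j}$. Hence $s\le1+\sqrt2\,n4^{-j}\le2n4^{-j}$. At the scales with $\delta\le4^ju_j$, we set $s_j=2n4^{-j}$ and keep the block of $g$ unchanged.

*Step 3: rerouting at the other scales.* Call a gate $(j,i)$ *hidden* if $k_j\le n/2$, $\delta>4^ju_j$ and $i>k_j$. Let $\mu_j$ be the probability that the first hidden gate of $P$ lies at scale $j$. These events are disjoint, so $\sum_j\mu_j\le1$. Put $\lambda_j=\mu_j+1/J$.

If $P$ has no hidden gate, let $P'=P$. If its first hidden gate lies at scale $j$, let $P'$ follow $P$ until it arrives at scale $j$ and then continue as follows.

1. If $\delta>16^ju_j$, it takes only bypasses. We set $s_j=0$.
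2. If $\delta\le16^ju_j$, it goes directly to scale $0$ through a gate drawn uniformly from $(j,k_j+1),\dots,(j,k_j+s_j)$, where $s_j=\lceil\mu_jne_j/\beta\rceil$.

In the second case, $e_j/\beta=u_j/(3\delta)$ and $1/n\le u_j/(3J\delta)$. Thus $s_j/n\le\lambda_ju_j/(3\delta)<1/2$. This is the stated bound, and it shows that the required gates exist.

Let $v$ equal $\mathbb E\,g_{P'}$ on the hidden coordinates and $g$ on the others. On the others $g_{P'}\le g_P$, so $v\ge\mathbb E\,g_{P'}$. Then (13) is a minorant whose slope has the required support. Since $x$ vanishes on the hidden coordinates,
$$F(x)-\ell(x)\le\mathbb E(c_{P'}-c_P)+\tfrac12\sum_{(j,i)\text{ hidden}}v_{j,i}^2 .$$

A scale of the first kind contributes at most $3\Gamma_j\mu_j\le\mu_j\beta$ to the right-hand side. A scale of the second kind with $\mu_j>0$ contributes at most
$$\mu_j\frac{\Gamma_j(s_j-1)}{2n}+\frac{M_j^2\mu_j^2}{2s_j}\le\mu_j\frac{\Gamma_je_j}{2\beta}+\frac{\mu_j\beta}2\le\mu_j\beta,$$
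because $\Gamma_je_j=(4^je_j)^2\le\beta^2$. The total is at most $\beta$. ∎

### A.4 Proof of Proposition 4.3

Normalize $L=2$. Let $U\in\mathbb R^{m\times D}$ have orthonormal columns, and set $f(x)=F(U^\top x)$.

*The oracle.* It keeps counters $k_j$, initially zero. Column $(j,i)$ of $U$ is *revealed* if $i\le k_j$. For a point $x$, let $\bar x$ be $U^\top x$ with its unrevealed coordinates set to zero.

On a request $(x,\delta)$, the oracle applies Lemma 4.2 to $\bar x$, using a fixed measurable choice of the law of $P$, and returns $\ell\circ U^\top$. It then adds $s_j$ to each counter $k_j\le n/2$, and raises any counter above $n/2$ to $n$. The answer involves only columns that are revealed after this update.

If $\|U^\top x-\bar x\|\le\sqrt\delta/2$, the answer is valid. Indeed, (3) applied to $F-\ell$ at $\bar x$ gives
$$f(y)-\ell(U^\top y)\le\tfrac12\big(\sqrt\delta+\|y-x\|\big)^2\le\delta+\|y-x\|^2 .$$
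From the first request that violates this condition, the oracle returns exact tangents instead. We thus have an instance for every $U$.

Call a run *good* if no violation occurs and its output $x$ satisfies $\|U^\top x-\bar x\|\le\sqrt\eta/4$.

*A good run exists that reaches the goal within budget.* For a deterministic algorithm, take $m=D+T+1$. Choose each column when it is revealed, orthogonal to the earlier columns and to all query points so far. Choose the remaining columns at the end, orthogonal also to the output. Then $U^\top x=\bar x$ at every step, so the run is good.

For a randomized algorithm, draw $U$ uniformly, and consider the process in which the oracle never switches to exact tangents. In this process, the next point and the indices of the next columns to be revealed are functions of the random seed and the columns already revealed. Conditionally on these, the other columns are uniformly distributed in the orthogonal complement. Hence
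$$\mathbb E\|U^\top x-\bar x\|^2\le \frac{DT^2}{m-D}$$
for each of the at most $T+1$ points. The two processes agree until the first violation. By Markov's inequality and $\delta\ge1/T$, the run is good with probability at least $3/4$ when $m$ is large. The same then holds for some fixed $U$. Since the algorithm succeeds with probability at least $1/2$, some good run reaches the goal within budget.

*Properties of this run.* Let $\mathcal O$ be the set of scales whose final counter is at most $n/2$. By Lemma 4.1 and the smoothness of $F$,
$$\sum_{j\in\mathcal O}u_j\le24\cdot420\,\big(\sqrt{2\eta}+\sqrt\eta/4\big)^2\le2^{15}\eta .$$
For $j\notin\mathcal O$, the increments $s_j/n$ sum to more than $1/2$. So one of the first two cases of Lemma 4.2 contributes at least $1/4$. The first case gives (a) and the second gives (b). ∎

### A.5 Proof of Theorem 3.1

**Upper bound.** Let $\eta'=\eta/144$ and $J=J(\eta')\ge1$. Let $(t_j,d_j)$ be feasible for (6) at tolerance $\eta'$. Run (4) in stages $j=J,\dots,1$. Stage $j$ makes $N_j=\lceil4t_j\rceil\le5t_j$ calls of accuracy $d_j$, and increases $q$ geometrically from $16^{-j}$ to $16^{-j+1}$.

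Since $N_j\ge16$, in this stage
$$\gamma_k=16^{1/N_j}-1\le4/N_j\le1/t_j\le4^{-j}.$$
So the hypothesis of Theorem 2.2 holds. The coefficients $a_k$ of the stage sum to at most $16^{-j+1}+N_j\gamma_k^2\le20/t_j$. Also $q_0\Delta\le16\eta'$. Therefore
$$\|\nabla f(y_N)\|^2/L\le4(16+20)\eta'=\eta .$$

**Lower bound.** Define the nonincreasing functions
$$w_j(u)=\inf_{4^j\le t\le16^j}t\,h(tu).$$
Then $\mathcal V_h(\eta')=\inf\{\sum_jw_j(u_j):u_j>0,\ \sum_ju_j\le\eta'\}$ for any $\eta'$.

*Step 1: the price of the finished scales.* We show that, in Proposition 4.3,
$$\sum_{j\notin\mathcal O}w_j(u_j)\le14B. \tag{14}$$

Let $\omega(t)$ be the $\lceil t\rceil$-th largest price paid in the run, or zero if there is none. Then $\int_0^\infty\omega\le B$. If $j$ satisfies (a), then $\omega(t)\ge h(4^ju_j)\ge4^{-j}w_j(u_j)$ for $t\le4^j/8$. The intervals $(4^{j-1}/8,\,4^j/8]$ are disjoint, so these scales contribute at most $32B/3$ to (14).

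Every call in the sum (b) satisfies $w_j(u_j)\,u_j/\delta_k\le h(\delta_k)$. So if $j$ satisfies (b), then $\frac34w_j(u_j)\le\sum_k\lambda_{kj}h(\delta_k)$. These scales contribute at most $8B/3$, and (14) follows.

*Step 2: choice of the $u_j$.* Let $\eta'=2^{21}\eta$ and $J=J(\eta')$. We may assume that $\mathcal V_h(\eta')>0$, so that $J\ge1$. Fix $0<V<\mathcal V_h(\eta')$ and put
$$\sigma_j=\sup\{u>0:\ w_j(u)\ge uV/\eta'\},\qquad \sup\emptyset=0 .$$
If $\sum_j\sigma_j<\eta'$, we could pick $u_j>\sigma_j$ with sum $\eta'$ and get $\sum_jw_j(u_j)<V$, a contradiction. Hence $\sum_j\sigma_j\ge\eta'$.

We can therefore choose $v_j\ge0$ with $\sum_jv_j=\eta'/2$, each of them either zero or less than $\sigma_j$. By monotonicity,
$$w_j(u)\ge v_jV/\eta'\qquad\text{for }0<u\le v_j. \tag{15}$$
Set $u_j=\frac16\max_i2^{-|i-j|}v_i$. Then $u_j\ge v_j/6$ and $\sum_ju_j\le\eta'/4$, and (7) holds.

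*Step 3: conclusion.* Apply Proposition 4.3 to an algorithm that succeeds with budget $B$. The scales with $u_j>v_j$ carry $v$-mass at most $\eta'/4$. Those in $\mathcal O$ carry at most $6\cdot2^{15}\eta\le\eta'/8$. So the remaining scales carry at least $\eta'/8$. By (14) and (15), $14B\ge V/8$. Letting $V$ increase to $\mathcal V_h(\eta')$ finishes the proof. ∎

### A.6 Proof of Corollary 3.2

For $h(\delta)=\delta^{-r}$, we have $w_j(u)=c_ju^{-r}$ with $c_j=\min\{4^{j(1-r)},16^{j(1-r)}\}$. Hölder's inequality and its equality case give
$$\mathcal V_h(\eta)=\eta^{-r}\Big(\sum_{j=1}^{J(\eta)}c_j^{1/(r+1)}\Big)^{r+1}.$$
The sum is an increasing geometric series if $r<1$, equals $J(\eta)$ if $r=1$, and is a decreasing geometric series if $r>1$. At both tolerances of Theorem 3.1, we have $J\ge1$ and $4^J\asymp Q$. The three orders follow.

For the explicit schedule, put
$$Z=\sum_{i=1}^Ni^{-2r/(r+1)},\qquad\delta_k=\frac{\eta}{72Z}(N-k)^{2/(r+1)}.$$
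The right-hand side of (5) is then at most $\eta$. The cost is $(72/\eta)^rZ^{r+1}$, which has the stated order.

For the logarithmic price, $\delta h(\delta)$ is nondecreasing. The last term of the objective in (6) is therefore at least $4^Jh(4^J\eta)$. The feasible point $t_j=4^j$, $d_j=\frac12\,8^{j-J}4^J\eta$ has value $O(4^Jh(4^J\eta))$. Since $h(c\delta)\asymp h(\delta)$ for fixed $c>0$, Theorem 3.1 gives the claim. ∎

### A.7 Proof of Theorem 3.3

Set $S_0=0$, so that $S_i=1+2rS_{i-1}$.

**Lower bound.** By Corollary 3.2, it suffices to prove the bound with exponent $1/S_K$. Apply Proposition 4.3 with $u_j=u=2^{16}\eta$ and $J=J(u)$. Then $\mathcal O=\emptyset$. Each term of the sum in (b) is at most $2\cdot4^{-j}$, so in both cases
$$\#\{k:\delta_k\le16^ju\}\ge4^j/8\qquad(1\le j\le J). \tag{16}$$

Let $D_1<\dots<D_{K'}$ be the distinct values of $\delta_k/(16u)$ that are at most $16^{J-1}$, so that $K'\le K$. Put $D_{K'+1}=16^J$ and $\tau=8B(16u)^r$. The case $j=1$ of (16) gives $D_1\le1$ and $\tau\ge1$.

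Suppose that $D_{i+1}>1$, and choose $j\in\{1,\dots,J\}$ with $16^{j-1}<D_{i+1}\le16^j$. By (16), at least $\sqrt{D_{i+1}}/8$ calls have $\delta_k\le16uD_i$. Comparing their price with $B$ gives $\sqrt{D_{i+1}}\le\tau D_i^r$. In all cases, then,
$$D_{i+1}\le\max\{1,\ \tau^2D_i^{2r}\}.$$
By induction, $D_{i+1}\le\tau^{2S_i}$. Hence $\tau^{S_K}\ge4^J\ge2^{-10}Q$. As $S_K\ge1$, this yields
$$B\ge2^{-13}(2^{20}\eta)^{-r}Q^{1/S_K}.$$

**Upper bound.** Let $J=J(\eta/144)$ and $X=4^J\asymp Q$. For any $d_j>0$ and $t_j\in[4^j,16^j]$, put
$$E=\sum_j d_j/t_j,\qquad R=\sum_jt_jd_j^{-r}.$$
Multiplying all $d_j$ by $\eta/(144E)$ makes the point feasible for (6) at tolerance $\eta/144$. So if the $d_j$ take at most $K$ values, Theorem 3.1 gives
$$\mathcal W_h^K(\eta)\le5\,(144/\eta)^r\,E^rR. \tag{17}$$

Let $\sigma_i=\kappa S_i$. Then $\sigma_K\ge1$ and $\sigma_i-2r\sigma_{i-1}=\kappa$. For the scales with $\sigma_{i-1}<j/J\le\sigma_i$, take
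$$d_j=X^{\min\{1,\,2\sigma_{i-1}\}},\qquad t_j=\max\{4^j,d_j\}\le16^j .$$
We have $d_j^{1-r}\le X^\kappa$ and $4^jd_j^{-r}\le\max\{X^{1-r},X^{\sigma_i-2r\sigma_{i-1}}\}=X^\kappa$. Thus
$$E\le J,\qquad R\le JX^\kappa, \tag{18}$$
and (17) gives the general bound.

Now suppose that $\kappa=1/S_K>1-r$. Then $\sigma_K=1$, and $2\sigma_{i-1}\le(1-\kappa)/r<1$ for $i\le K$. Consequently,
$$\sigma_i-2\sigma_{i-1}=\kappa-(1-r)\,2\sigma_{i-1}>0 .$$
Keep the same $d_j$, but take $t_j=X^{\zeta_i(j/J)}$, where $\zeta_i$ is affine with $\zeta_i(\sigma_{i-1})=2\sigma_{i-1}$ and $\zeta_i(\sigma_i)=\sigma_i$. On $[\sigma_{i-1},\sigma_i]$ we have $\sigma\le\zeta_i(\sigma)\le2\sigma$, so $t_j\in[4^j,16^j]$.

The slope of $\zeta_i$ is positive and independent of $J$. Within each of the $K$ groups, the terms of $E$ and of $R$ therefore form geometric sequences with fixed ratios different from one. They are bounded by $1$ and by $X^\kappa$ respectively. Hence $E=O(1)$ and $R=O(X^\kappa)$. ∎

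### A.8 Proof of Theorem 3.4

For the upper bounds we use (17), with $J$, $X$, $E$ and $R$ as defined there, and compare with Corollary 3.2.

**Upper bound, $r=1$.** Take $d_j=t_j=4^{\hat\jmath}$, where $\hat\jmath\in[j,2j]$ is the least power of two that is at least $j$. Then $E=R=J$, with $O(\log J)$ levels.

**Upper bound, $r>1$.** Fix $2/r<s<s'<2$. Take $t_j=16^j$ and $d_j=4^{s\hat\jmath}$, where $\hat\jmath$ is the least integer power of $s'/s$ that is at least $j$. Then $4^{sj}\le d_j\le4^{s'j}$. Hence $E$ and $R$ are bounded, with $O(\log J)$ levels.

**Upper bound, $r<1$.** Define
$$\ell_0=0,\qquad z_p=4^{(1-r)\ell_p/4},\qquad\ell_{p+1}=\ell_p+\lceil z_p\rceil .$$
For the scales $j>J/2$ with $\ell_p\le J-j<\ell_{p+1}$, take $d_j=X4^{-\ell_p}$ and $t_j=z_p^2d_j$. Then $4^j\le t_j\le X\le16^j$.

Group $p$ has at most $2z_p$ scales. It contributes at most $2/z_p$ to $E$ and at most $2X^{1-r}/z_p$ to $R$. The series $\sum_p1/z_p$ converges, and there are $\log^*Q+O(1)$ groups.

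For the scales $j\le J/2$, fix a number $K_r$ of levels with $1/S_{K_r}\le1-r$. It exists because $\lim_KS_K>1/(1-r)$. Use the construction leading to (18), with $\lfloor J/2\rfloor$ in place of $J$, and divide its accuracies by $J$. These scales contribute at most $1$ to $E$ and at most $J^{1+r}X^{(1-r)/2}$ to $R$.

In total, $E=O(1)$ and $R=O(X^{1-r})$, with $\log^*Q+O(1)$ levels.

**Lower bound, $r\ge1$.** The lower constant in Theorem 3.3 does not depend on $K$. So $\mathcal W_h^K\le A\,\mathcal W_h$ implies $Q^{1/S_K}=O(\log^2Q)$. Therefore
$$(2r)^K\ge S_K=\Omega(\log Q/\log\log Q),$$
which gives $K=\Omega(\log\log Q)$.

**Lower bound, $r<1$.** Let an algorithm succeed with budget $B\le2A\,\mathcal W_h(\eta)$. Apply Proposition 4.3 with
$$u=2^{17}\eta,\qquad J=J(u),\qquad u_j=\frac{u}{J-j+1},$$
which satisfies (7). Put $X=4^J$, and write the accuracies of the resulting run as $\delta_k=uX4^{-s_k}$ with $s_k$ real. By Corollary 3.2, there is $A'$ depending only on $A$ and $r$ such that
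$$\sum_k4^{rs_k}\le A'X. \tag{19}$$

We claim that, for every integer $\ell\le J/2$ that is large enough in terms of $A'$, some call has
$$\log_4\ell<s_k<3\ell/r. \tag{20}$$
Suppose not. Then every call is either *coarse*, with $s_k\le\log_4\ell$, or *fine*, with $s_k\ge3\ell/r$.

Consider the $\ell$ scales with $\ell\le J-j+1<2\ell$. They satisfy $u/(2\ell)<u_j\le u/\ell$. Since $\sum_{j\in\mathcal O}u_j\le u/4$, at least $\ell/2$ of them lie outside $\mathcal O$. Let $j$ be one of these.

By (19), the number of fine calls is at most $A'X4^{-3\ell}\le A'4^{-\ell}4^j<4^j/8$. Every coarse call has $\delta_k\ge uX/\ell>4^ju_j$. So (a) fails, and (b) holds. The fine calls contribute less than $1/4$ to the sum in (b), so the coarse calls contribute at least $1/2$.

Summing over these scales and using (19),
$$\frac\ell4\le\sum_{k\text{ coarse}}\frac{2u}{\ell\,\delta_k}=\frac2{\ell X}\sum_{k\text{ coarse}}4^{s_k}\le\frac{2\,\ell^{1-r}}{\ell X}\sum_k4^{rs_k}\le2A' .$$
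This is impossible for $\ell>8A'$, which proves the claim.

Finally, start from a large enough constant $\ell_0$ and put $\ell_{p+1}=\lceil4^{3\ell_p/r}\rceil$. The intervals (20) for $\ell=\ell_0,\ell_1,\dots$ are disjoint, and $\log^*Q-O(1)$ of these values are at most $J/2$. The run therefore uses at least that many distinct accuracies. ∎
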